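\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\hX}{\hat X}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mP}{\mathbf{P}}
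\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mG}{\boldsymbol{\Gamma}}

\title{Composite Logconcave Sampling Requires\\ Nearly $\sqrt{\kappa d}$ Restricted Gaussian Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for sampling from densities on $\R^d$ proportional to $\exp(-f-g)$, where $f$ has condition number $\kappa$ and the convex function $g$ is available through a restricted Gaussian oracle. For all $2\le\kappa\le d$, every algorithm needs $\sqrt{\kappa d}\cdot d^{-o(1)}$ oracle calls. This holds even if the algorithm knows $f$ and the mode, and may err by $0.99$ in total variation. Together with the $\tilde O(\kappa\sqrt d)$ upper bound of Liu and Chewi, the result shows that the optimal exponent of the dimension at constant condition number is exactly $\frac12$. For smooth targets under gradient queries, the corresponding exponent is zero. Our hard instance is a hierarchy of Gaussian random fields, which we analyze through a localized Fisher information bound for adaptive queries.
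\end{abstract}

\section{Introduction}

This paper concerns the oracle complexity of sampling from a distribution $\pi$ on $\R^d$ of the form
\begin{equation}\label{eq:target}
\frac{d\pi}{dx}(x)\propto\exp(-f(x)-g(x)),
\end{equation}
where $f$ is smooth and strongly convex, and $g$ is an arbitrary convex function. The matching optimization problem is well understood. Given gradients of $f$ and a proximal oracle for $g$, one can minimize $f+g$ in as few iterations as $f$ alone \cite{BT09}. Shen, Tian and Lee \cite{STL20} sought a similar theory for sampling, with the following primitive in place of the proximal oracle.

\begin{definition}[Restricted Gaussian oracle]
On input $\lambda>0$ and $v\in\R^d$, a \emph{restricted Gaussian oracle} (RGO) for $g$ returns a fresh sample with density proportional to $\exp(-\frac1{2\lambda}\norm{x-v}^2-g(x))$.
\end{definition}

They sampled from \eqref{eq:target} with $\tilde O(\kappa^2d)$ gradient and RGO calls, where $\kappa$ is the condition number of $f$, and noted the gap to the rate then known for $g=0$. The bound was improved to $\tilde O(\kappa d)$ in \cite{LST21} and to $\tilde O(\kappa\sqrt d)$ in \cite{LC26}. Meanwhile, for $g=0$ the dependence on dimension has dropped to $d^{1/4}$ at high accuracy \cite{CCLZ26,YGC26}, and to $d^{o(1)}$ at constant accuracy and $\kappa=2$ \cite{Ope26}. This leaves the question of whether any of these gains carry over to composite densities.

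\subsection{Our contribution}

We show that no polynomial improvement over $\sqrt d$ is possible. An algorithm below may choose each pair $(\lambda,v)$ adaptively, use unlimited randomness and computation, and output any point.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is $d_0$ such that the following holds for all $d\ge d_0$ and $2\le\kappa\le d$. There are a function $f:\R^d\to\R$ with condition number at most $\kappa$ and a random convex function $g:\R^d\to\R$, both minimized at the origin, with this property. If an algorithm knows $f$ and accesses $g$ through at most $\sqrt{\kappa d}\cdot d^{-\delta}$ RGO calls, then its output law $\pi'$ satisfies $\E_g\norm{\pi'-\pi}_{\textup{TV}}\ge1-\delta$.
\end{theorem}

Liu and Chewi \cite[Theorem 3.1]{LC26} show that, given the minimizer of $f+g$, a total of $\tilde O(\kappa\sqrt d\log^4\frac1\epsilon)$ calls to $f$, $\nabla f$ and the RGO achieves total variation distance $\epsilon$. The two bounds meet for well-conditioned $f$.

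\begin{corollary}
Fix $\epsilon\in(0,1)$ and let $2\le\kappa\le d^{o(1)}$. Given the minimizer of $f+g$, the worst-case number of first-order and RGO calls needed to sample from \eqref{eq:target} within total variation $\epsilon$ is $d^{1/2\pm o(1)}$.
\end{corollary}

Thus the composite term, which is free in optimization, raises the query complexity of sampling from $d^{o(1)}$ to $d^{1/2\pm o(1)}$.

Theorem~\ref{thm:main} has two limitations. For polynomially large $\kappa$ it leaves a gap of $\sqrt\kappa$ to the upper bound. It also relies on the RGO being the only access to $g$, as in \cite{STL20,LC26}, and does not cover algorithms that evaluate $g$, its subgradients, or its proximal map.

\subsection{Technical overview}

For this overview let $\kappa$ be constant, ignore $d^{o(1)}$ factors, and measure distances in units of $\sqrt d$.

\textbf{Large variances hide low values.} Split the variables as $(x,z)$. Apart from a quadratic, $g$ is roughly $\max\{S(x),\psi(z)\}$, where $S$ is public and oscillatory and $\psi$ is hidden. The function $f$ oscillates in the same way as $S$, which makes $S$ negative under $\pi$. An RGO call does not involve $f$. If its variance is $\lambda\le1$, it averages out the faster oscillations and leaves $S\gtrsim\lambda^2d$. So the call sees $\psi$ only where $\psi\gtrsim\lambda^2d$, and only variances $\lambda\lesssim d^{-1/2}$ see all of $\psi$.

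This is enough to slow down a local random walk. However, a call of small variance can be centered anywhere, and it reveals a noisy value of $\psi$ there. Most of our work goes into making those values useless.

\textbf{Gates.} We take $\psi$ to be a maximum of random fields with staggered offsets, which we call gates. Under $\pi$, every field is negative enough to cancel its offset. To learn about one gate, the algorithm must first cancel all gates with larger offsets. We show that each fresh point which cancels one gate uses up many fresh points which cancel the gates above it. These costs multiply until they reach $\sqrt d$.

\textbf{Masks.} Gates alone can be defeated by averaging. Having found one good point, an algorithm can measure tiny differences of the next field nearby. We therefore add to each field many fields with shorter correlation lengths, which we call masks. Repeating a query does not average them out. The masks have a range of amplitudes, and the smaller ones cost more to learn. Each mask has masks of its own. It also has its own, steeper, term in the maximum, so that driving a mask upward does not expose the field beneath it.

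\textbf{Local accounting of information.} Where the algorithm has made a field very large, it can use large variances and learn quickly. Hence total information is too crude a measure of progress. We prove a Fisher information bound which discards these regions as they appear. To apply it, we use multiscale spline interpolation to imitate any change in a field by a cheap change in its masks.

\subsection{Related work}

Composite sampling through a restricted Gaussian oracle was also studied in \cite{MFWB22}, with access to normalizing constants. The proximal sampler of \cite{LST21} was analyzed further in \cite{CCSW22}, and \cite{FYC23} reached $\sqrt d$ dependence under regularity assumptions on $g$. We use the proximal sampler inside our reduction. The rejection step there compares two Gaussian proposals, as in \cite{GLL22,FYC23}.

Lower bounds for logconcave sampling are known for stochastic gradients \cite{CBL22} and for exact gradients \cite{CDLLN23}. The closest work to ours is that of Zhou and Suzuki \cite{ZS26}, who show that smooth targets with $\kappa=2$ need $\exp(\Omega(\log^{1/3}d))$ gradient queries. They too layer Gaussian fields behind gates, force well-separated queries in each layer, and control the target by a second moment argument. In their recursion each layer doubles the cost, and by \cite{Ope26} no polynomial bound can hold in their model. Our additions are the oscillations that penalize large variances, the masks, and the localized information bound.

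Maxima with staggered offsets go back to Nemirovski and Yudin \cite{NY83}. Our covariance kernel is a smooth relative of random binning \cite{RR07}, and our interpolation follows the idea of truncated hierarchical splines \cite{GJS12}.

\subsection{Roadmap}

Section~\ref{sec:lb} defines the instance and derives Theorem~\ref{thm:main} from three propositions. Appendix~\ref{app:deferred} proves them, using an information bound established in Appendix~\ref{app:info}.

\section{Preliminaries}

\paragraph{General notation.} Norms are Euclidean or operator norms. We fix an integer $m\ge100$ and let $d\to\infty$. The letter $C$ denotes constants depending only on $m$, as do the implied constants in asymptotic notation. Inequalities are asserted for large $d$. We set
\[
b=\lceil d^{1/m^2}\rceil,\qquad\Delta=b^m=(1+o(1))d^{1/m},\qquad n=50m^2 .
\]
A quantity is \emph{negligible} if it is $e^{-\Omega(b)}$. A sum of polynomially many such quantities is negligible.

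\paragraph{Functions.} We say $f$ has condition number at most $\kappa$ if $\mu\id\preceq\nabla^2f\preceq\kappa\mu\id$ for some $\mu>0$.

Let $\chi_0$ be the sixfold convolution of the indicator of $[0,1]$. The \emph{splines of scale $\ell$} on $\R^n$ are the functions $\chi(y)=\prod_{l=1}^n\chi_0(y_l/\ell-p_l)$ for $p\in\mathbb Z^n$. They are nonnegative, sum to one, are $C/\ell$-Lipschitz, and are supported on cubes of side $6\ell$. If $\ell/\ell'$ is an integer, each spline of scale $\ell$ is a nonnegative combination of splines of scale $\ell'$, and the weights with which a given fine spline occurs sum to one \cite{dB01}. A coarse spline \emph{contains} a fine one if its weight is positive. The coarse spline is then positive wherever the fine one is.

\paragraph{Distributions.} We write $\Nor(y,\mS)$ for a Gaussian law and $\Nor(\cdot\,;y,\mS)$ for its density. A density $e^{-V}$ is $\mu$-strongly logconcave if $V-\frac\mu2\norm{\cdot}^2$ is convex.

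\section{Lower bound}\label{sec:lb}

Until Section~\ref{ssec:together}, $d$ and $\kappa$ are parameters of the construction, with $1\le\kappa\le d/\Delta^{52}$. The instance has dimension at most $(m^2+1)d$ and condition number at most $2\kappa$. The proof has three stages.
\begin{enumerate}
\item Section~\ref{ssec:instance} defines the instance and a hidden set $\Omega$ holding almost all of its mass.
\item Section~\ref{ssec:game} reduces finding a point of $\Omega$ to a game with linear Gaussian observations.
\item Section~\ref{ssec:hard} shows that this game cannot be won with few queries.
\end{enumerate}

\subsection{The hard instance}\label{ssec:instance}

For integers $i$ and $j$, set
\[
\eta=(\kappa d)^{-1/2},\qquad\ell_i=b^{-4i},\qquad\theta_j=\kappa\Delta^{24}b^j .
\]
Let $K$ be the largest integer with $\theta_K\le d/\Delta$. Let $I_j$ be the largest integer with $\ell_{I_j}^2\ge\Delta\eta\theta_{j+1}$. Both $K$ and $I_0$ lie in $[1,m^2]$, and $I_j$ is nonincreasing in $j$.

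\textbf{The forest.} Each node $\alpha$ of the following forest has a scale $\ell_\alpha$, an amplitude $\sigma_\alpha$ and an offset $\tau_\alpha$.
\begin{itemize}
\item The roots are called \emph{gates}. There is one for each pair $(j,i)$ with $j\ge0$ and $1\le i\le I_j$. It has scale $\ell_i$, offset $\theta_{j+1}$ and amplitude $\sqrt{b\theta_{j+1}}$.
\item The other nodes are called \emph{masks}. A node of scale $\ell_i$ has one child for each pair $(i',q)$ with $i<i'\le I_0$ and $0\le q\le m$. It has scale $\ell_{i'}$, offset $0$ and amplitude $\Delta^{5-q}$. Masks with $q=m$ are \emph{faint}.
\end{itemize}
There are at most $C$ nodes. With $\bar\tau_\alpha=\max\{\tau_\alpha,\theta_1\}$, every node satisfies
\begin{equation}\label{eq:params}
\sigma_\alpha^2\le b\bar\tau_\alpha,\qquad\ell_\alpha^2\ge\Delta\eta\bar\tau_\alpha,\qquad\bar\tau_\alpha\le d/\Delta^{27}.
\end{equation}
Let $|\alpha|$ be the depth of $\alpha$, with roots at depth $0$. Let $B\ge4$ be a constant such that no node has more than $B/2$ children. For a vector $u$ indexed by nodes, define
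\begin{equation}\label{eq:psi}
\begin{aligned}
H_\alpha(u)&=u_\alpha+\sum_{\beta\text{ child of }\alpha}\max\{H_\beta(u),-\theta_{-2}B^{-|\beta|}\},\\
\Psi(u)&=\max\Big\{\theta_0,\ \max_\alpha B^{|\alpha|}(\tau_\alpha+H_\alpha(u))\Big\}.
\end{aligned}
\end{equation}
We call the maximum in the first line the \emph{clip} at $\beta$.

\textbf{The hidden fields.} Let $\omega(w)=\mathbf Mw/\sqrt d+\upsilon$, where $\mathbf M$ is an $n\times d$ standard Gaussian matrix and $\upsilon$ is independent and uniform on $[0,1]^n$. Let the $G_\alpha$ be independent centered Gaussian fields on $\R^d$ with
\begin{equation}\label{eq:kernel}
\E[G_\alpha(w)G_\alpha(w')]=\E_\omega\sum_{\chi\text{ of scale }\ell_\alpha}\chi(\omega(w))\chi(\omega(w')).
\end{equation}
The fields are \emph{regular} if $\norm{\nabla^pG_\alpha(w)}\le b\sqrt d\,(\ell_\alpha\sqrt d)^{-p}$ for all $\alpha$, all $p\in\{0,1,2\}$ and all $\norm w\le\sqrt d$.

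Fix a smooth $\rho_0:\R\to[0,1]$ that is $0$ below $\frac14$ and $1$ above $\frac12$. Put
\[
\rho(z)=\rho_0\Big(\frac{\norm z}{\sqrt d}\Big)\frac{\sqrt d\,z}{\norm z},\qquad X_\alpha(z)=\sigma_\alpha G_\alpha(\rho(z)),\qquad r(z,z')=\frac{\norm{\rho(z)-\rho(z')}}{\sqrt d},
\]
with $\rho(0)=0$. We write $X(z)$ for the vector with entries $X_\alpha(z)$.

\textbf{The potentials.} The variables are $x=(x_{kl})\in\R^{K\times d}$, with the Frobenius norm, and $z\in\R^d$. For $1\le k\le K$, define
\[
a_k=\Big(\frac{2^{14}\theta_k}d\Big)^{1/4},\qquad O_k(x)=a_k^2\sum_{l=1}^d\cos\frac{\sqrt\kappa\,x_{kl}}{a_k},\qquad S_k=2\theta_k+2^{-9}O_k,\qquad S=\max_kS_k .
\]
With $\kappa'=\kappa+b^{-2}$, the instance is
\begin{align*}
f(x,z)&=\frac\kappa2\norm x^2+\frac12\norm z^2+\frac14\sum_{k=1}^KO_k(x),\\
g(x,z)&=\frac\kappa2\norm x^2+\frac12\norm z^2-\log\E_{u\sim\Nor(X(z),\kappa'\id)}\exp(-\max\{S(x),\Psi(u)\}).
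\end{align*}
Finally, let $\Omega=\{(x,z):\Psi(X(z))\le2\theta_0\}$.

\begin{proposition}\label{prop:instance}
The function $f$ has condition number at most $2\kappa$ and is minimized at the origin. If the fields are regular, $g$ is convex and is minimized at the origin. With probability $1-o(1)$, the fields are regular and $\pi(\Omega)=1-o(1)$.
\end{proposition}

\subsection{Reduction from sampling to a Gaussian game}\label{ssec:game}

In the following game, the fields have their Gaussian law and are not conditioned on regularity. What is measured at each step depends only on earlier answers, so the posterior stays Gaussian.

\begin{definition}[Gaussian game]
A query consists of a \emph{floor} $k\in\{0,\dots,K\}$ and two points $z,z'$ with $r(z,z')\le b\sqrt\eta$. It is answered as follows.
\begin{enumerate}
\item Let $\hX_\alpha$ be the posterior mean of $X_\alpha(z)$ given the earlier answers. For faint masks, set $\hX_\alpha=0$ instead.
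\item The \emph{level} of the query is the least $j\in\{k,\dots,K\}$ such that $\hX_\alpha+\tau_\alpha/2\le\theta_j$ for all $\alpha$. If there is no such $j$, the level is $j=K$.
\item A node $\alpha$ is \emph{flagged} if (i) $\hX_\alpha+2\tau_\alpha\ge\theta_{j-2}$, or (ii) a proper ancestor of $\alpha$ is flagged and $\hX_\alpha\le-\theta_{-3}$.
\item Let $\mP$ be the orthogonal projection onto the span of the indicator vectors of the subtrees rooted at flagged nodes. With fresh $\zeta\sim\Nor(0,\frac\kappa b\id)$ and $\xi\sim\Nor(0,b^{-2}\id)$, the answer is
\[
\mP(X(z)+\zeta)\quad\text{and}\quad\mP(X(z')-X(z)+\xi).
\]
\end{enumerate}
A strategy \emph{wins} if it makes a query of level $0$. It has \emph{budget $N$} if, for every $j\ge0$, it always makes at most $b^5N\sqrt{\theta_j/\kappa}$ queries with floor at most $j$.
\end{definition}

\begin{proposition}\label{prop:reduction}
For every algorithm making $1\le N\le d$ RGO calls, there is a strategy with budget $N$ such that
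\[
\Pr[\text{the fields are regular and the algorithm outputs a point of }\Omega]\le\Pr[\text{the strategy wins}]+o(1).
\]
\end{proposition}

\subsection{Hardness of the Gaussian game}\label{ssec:hard}

By downward induction on $j$, we bound the covering numbers of the queries of level at most $j$. At level $0$ and the coarsest scale, the expected covering number is far below one, which gives the following.

\begin{proposition}\label{prop:game}
A strategy with budget $1\le N\le d$ wins with probability at most $b^8\Delta^{48}N/\sqrt{\kappa d}$.
\end{proposition}

\subsection{Putting it all together: Proof of Theorem~\ref{thm:main}}\label{ssec:together}

Write $\bar d,\bar\kappa$ for the parameters in the theorem, and fix $m\ge100$ with $m>75/\delta$. Take $d=\lfloor\bar d/(m^2+1)\rfloor$ and $\kappa=\min\{\bar\kappa/2,d/\Delta^{52}\}$. Draw the instance above conditioned on regularity. Pad it to dimension $\bar d$ with coordinates on which $f$ is $\frac12\norm\cdot^2$ and $g$ is constant. The RGO answers in these coordinates carry no information.

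Let $N=\lfloor\sqrt{\kappa d}/\Delta^{49}\rfloor$. By Propositions~\ref{prop:reduction} and~\ref{prop:game}, any algorithm with $N$ calls has $\E\pi'(\Omega)=o(1)$. By Proposition~\ref{prop:instance}, the instance is valid and $\E\pi(\Omega)=1-o(1)$. The theorem follows, since
\[
N\ge\frac{\sqrt{\bar\kappa\bar d}}{C\Delta^{75}}\ge\sqrt{\bar\kappa\bar d}\cdot\bar d^{-\delta}.
\]

\appendix

\section{Deferred proofs from Section~\ref{sec:lb}}\label{app:deferred}

\subsection{Technical facts}

\begin{fact}[\cite{Pre73}]\label{fact:prekopa}
Marginals of logconcave functions are logconcave.
\end{fact}

\begin{fact}[Proximal sampler, \cite{CCSW22}]\label{fact:prox}
Let $\nu$ be $\mu$-strongly logconcave and let $h>0$. From $z$, draw $y\sim\Nor(z,h\id)$, and then draw $z^+$ with density proportional to $\nu(z^+)\Nor(z^+;y,h\id)$. This step contracts KL divergence to $\nu$ by a factor $(1+\mu h)^{-2}$.
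\end{fact}

\begin{fact}[Hypercontractivity, \cite{Nel73}]\label{fact:nelson}
Let $(Y_l,Y_l')$ be independent pairs of jointly Gaussian standard normal variables, with correlations in $[0,\varrho]$. Then $\E[F(Y)F(Y')]\le(\E F(Y)^{1+\varrho})^{2/(1+\varrho)}$ for all $F\ge0$.
\end{fact}

We also use a standard property of Gaussian processes. If each noisy linear measurement is chosen as a function of earlier answers, the posterior is the same as if the realized measurements had been fixed in advance.

\begin{lemma}\label{lem:tilt}
Let $U$ be a $C$-Lipschitz function of a vector indexed by nodes, and let $s\le2\kappa$. The density proportional to $e^{-U(u)}\Nor(u;u_0,s\id)$ gives negligible mass to $\{\norm{u-u_0}>b\kappa\}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, its ratio to $\Nor(u;u_0,s\id)$ is at most $\exp(C\norm{u-u_0}+C\sqrt\kappa)$. The Gaussian tail dominates this factor.
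\end{proof}

\subsection{Deferred proofs from Section~\ref{ssec:instance}}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is convex, $C$-Lipschitz and nondecreasing in each coordinate. We always have $H_\alpha(u)\ge u_\alpha-\frac12\theta_{-2}B^{-|\alpha|}$. If the term of $\alpha$ attains the maximum defining $\Psi(u)$, then $\tau_\alpha+u_\alpha\ge\frac12B^{-|\alpha|}\Psi(u)$.
\end{lemma}
\begin{proof}
The first claim is clear from \eqref{eq:psi}. For the others, $H_\alpha(u)-u_\alpha$ is a sum of at most $B/2$ terms, each between $-\theta_{-2}B^{-|\alpha|-1}$ and $\Psi(u)B^{-|\alpha|-1}$.
\end{proof}

\begin{lemma}\label{lem:fields}
Fix $\alpha$, and let $k_z$ represent evaluation at $z$ in the reproducing kernel Hilbert space of $G_\alpha\circ\rho$. Then $\norm{k_z}^2$ is a constant $v_0\in(0,1]$ depending only on $m$, and
\begin{equation}\label{eq:features}
\norm{k_z-k_{z'}}\le\frac{Cr(z,z')}{\ell_\alpha},\qquad0\le\ip{k_z}{k_{z'}}\le\Big(\frac{\ell_\alpha}{r(z,z')}\Big)^n .
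\end{equation}
The fields are regular with probability $1-o(1)$. When they are, faint masks satisfy $|X_\alpha|\le1$, and all nodes satisfy
\begin{equation}\label{eq:regular}
|X_\alpha|\le\frac d{\Delta^{13}},\qquad\norm{\nabla X_\alpha}\le\frac C{b\sqrt\eta},\qquad\norm{\nabla^2X_\alpha}\le\frac Cb .
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi_1(t)=\int\chi_0(s)\chi_0(s+t)\,ds$. Averaging \eqref{eq:kernel} over $\upsilon$ gives $\ip{k_z}{k_{z'}}=(\E\chi_1(\gamma r(z,z')/\ell_\alpha))^n$, with $\gamma$ standard normal. The function $\chi_1$ is even, takes values in $[0,1]$, has bounded second derivative, and integrates to one. This gives \eqref{eq:features}.

The Fourier transform of $\chi_1$ is nonnegative and is $O(|t|^{-12})$. So $G_\alpha$ is stationary, and its spectral measure is $v_0$ times the law of $\mathbf M^\top y/(\ell_\alpha\sqrt d)$, for an independent vector $y\in\R^n$ with $\E\norm y^8\le C$. Hence derivatives of order $p\le4$ along unit vectors have variance at most $C(\ell_\alpha^2d)^{-p}$, and $G_\alpha$ has a $C^2$ version.

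For $p\le2$, index these derivatives by a point of the ball and a unit vector, and rescale them by $(\ell_\alpha\sqrt d)^p$. The $\epsilon$-covering numbers in the canonical metric are at most $(d^C/\epsilon)^{2d}$ for $\epsilon\le1$. By Dudley's entropy bound \cite{AT07}, the expected supremum is at most $C\sqrt{d\log d}=o(b\sqrt d)$. Markov's inequality proves regularity.

By \eqref{eq:params}, we have $b\sigma_\alpha\sqrt d\le d/\Delta^{13}$, $b\sigma_\alpha/\ell_\alpha\le1/(b\sqrt\eta)$ and $b\sigma_\alpha/(\ell_\alpha^2\sqrt d)\le1/b$. Since $\norm{\nabla\rho}\le C$, $\norm{\nabla^2\rho}\le C/\sqrt d$ and $\eta d\ge1$, the chain rule gives \eqref{eq:regular}. For a faint mask, $b\sigma_\alpha\sqrt d\le b\Delta^5/\sqrt d\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
\emph{Validity.} We have $\frac34\id\preceq\nabla^2f\preceq\frac54\kappa\id$, and $f$ is even. The function
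\[
(s,u_0)\mapsto-\log\E_{u\sim\Nor(u_0,\kappa'\id)}e^{-\max\{s,\Psi(u)\}}
\]
is convex by Fact~\ref{fact:prekopa}. It is a supremum of affine functions with slope in $[0,1]$ in $s$ and slope of norm at most $C$ in $u_0$. The function $S+\frac\kappa2\norm x^2$ is convex, and \eqref{eq:regular} bounds $\nabla^2X_\alpha$. So for regular fields $g$ is a supremum of convex functions. It is even near the origin, because $\rho$ vanishes there, so the origin minimizes it.

\emph{The public variables.} Consider the product law on $x$ proportional to $\exp(-\kappa\norm x^2-\frac14\sum_kO_k)$. Here $t=\sqrt\kappa x_{kl}$ has density proportional to $\exp(-t^2-\frac14a_k^2\cos(t/a_k))$. Since $a_k\to0$, expanding the exponential gives $\E\cos(t/a_k)=-(\frac18+o(1))a_k^2$. Thus $\E S_k=-(2+o(1))\theta_k$. By Hoeffding's lemma, $S_k$ has variance proxy $\theta_k/16$ under any product law. Hence $S\le0$ with probability at least $\frac12$.

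It follows that the $z$-marginal of $\pi$ is at most twice the $z$-marginal of
\[
\pi_0(z,u)=Z^{-1}\Nor(z;0,\tfrac12\id)\,\Nor(u;X(z),\kappa'\id)\,e^{-\Psi(u)}.
\]
Write $\pi_0(\Psi(u)>\theta_0)=Z'/Z$. By Lemma~\ref{lem:tilt}, $|\Psi(X(z))-\Psi(u)|\le Cb\kappa\le\theta_0$ outside a set of negligible $\pi_0$-mass. So it suffices to show that $Z/\E Z\to1$ in probability and that $\E Z'=o(\E Z)$.

\emph{Concentration of $Z$.} We have $Z=\E_zF(X(z))$ for a fixed function $0\le F\le1$. Jensen's inequality and \eqref{eq:params} give $\E Z\ge e^{-o(d)}$. Two independent draws from $\Nor(0,\frac12\id)$ have $r(z,z')\ge1$, except with probability $e^{-\Omega(d)}$. In that case, \eqref{eq:features} shows that $X_\alpha(z)$ and $X_\alpha(z')$ have correlation at most $\varrho=d^{-100}$. By Fact~\ref{fact:nelson},
\[
\E Z^2\le(\E Z)^{2/(1+\varrho)}+e^{-\Omega(d)}=(1+o(1))(\E Z)^2 .
\]

\emph{The averaged law.} We have $\E Z'/\E Z=\nu(\Psi>\theta_0)$, where $\nu(u)\propto e^{-\Psi(u)}\prod_\alpha\Nor(u_\alpha;0,s_\alpha^2)$ and $s_\alpha^2=v_0\sigma_\alpha^2+\kappa'$. We show that each node attains the maximum in $\Psi$ with $\nu$-probability $o(1)$.

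If a mask $\alpha$ attains it, then $u_\alpha\ge\theta_0/C$ by Lemma~\ref{lem:psi}. Since $\Psi$ is nondecreasing, $u_\alpha$ is stochastically dominated by $\Nor(0,s_\alpha^2)$. The claim follows from $s_\alpha=o(\theta_0)$.

If $\alpha$ is a gate, then $u_\alpha$ occurs only in its own term. By Lemma~\ref{lem:psi}, $\Psi$ does not vary with $u_\alpha$ on $\{u_\alpha\le-\tau_\alpha\}$. Conditioned on this event, $u_\alpha$ is a truncated Gaussian, so $\E_\nu[-u_\alpha]\le\tau_\alpha+s_\alpha$. Integration by parts now gives
\[
\nu(\alpha\text{ attains the maximum})=\E_\nu[\partial_\alpha\Psi]=\frac{\E_\nu[-u_\alpha]}{s_\alpha^2}\le\frac1{v_0b}+\frac1{s_\alpha}=o(1).\qedhere
\]
\end{proof}

\subsection{Deferred proofs from Section~\ref{ssec:game}}

Write $\Psi_k=\max\{\Psi,\theta_k\}$. For a query with floor $k$, define $\tilde\Psi$ by \eqref{eq:psi} with three changes: replace $\theta_0$ by $\theta_k$, take the outer maximum over flagged nodes only, and remove the clips at unflagged masks. Then $\tilde\Psi$ is convex and $C$-Lipschitz. By induction up the forest, it depends only on the sums of $u$ over subtrees rooted at flagged nodes. Hence $\tilde\Psi(u)=\tilde\Psi(\mP u)$.

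\begin{lemma}[Flagged nodes suffice]\label{lem:flag}
If $|u_\alpha-\hX_\alpha|\le\tau_\alpha/2+\theta_{-3}$ for all $\alpha$, then $\tilde\Psi(u)=\Psi_k(u)$.
\end{lemma}
\begin{proof}
An unflagged mask $\beta$ below a flagged node has $u_\beta>-2\theta_{-3}$ by rule (ii). By Lemma~\ref{lem:psi} its clip is inactive. So the terms of flagged nodes are unchanged.

Let $j$ be the level. We claim that $\Psi_k(u)\ge\theta_{j-1}/2$. This is clear if $j=k$. Otherwise some $\alpha$ has $\hX_\alpha+\tau_\alpha/2>\theta_{j-1}$, and then $\tau_\alpha+H_\alpha(u)\ge\theta_{j-1}-\theta_{-3}-\theta_{-2}\ge\theta_{j-1}/2$.

Now suppose that the term of a node $\alpha$ equals $\Psi_k(u)$. Lemma~\ref{lem:psi} gives $\hX_\alpha+2\tau_\alpha\ge\theta_{j-1}/C-\theta_{-3}\ge\theta_{j-2}$, so $\alpha$ is flagged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
The strategy runs the algorithm and simulates each RGO call. Say that a query is \emph{accurate} if $|X_\alpha(z)-\hX_\alpha|\le b\sigma_\alpha+1$ for all $\alpha$. Posterior variances are at most $\sigma_\alpha^2$, and there are polynomially many queries. So with probability $1-o(1)$, the fields are regular and all queries are accurate. We show that for regular fields, the simulation can be coupled with the true run until the first inaccurate query, with negligible probability of failure. The strategy stops if any step below cannot be carried out.

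The answer to a call $(\lambda,v)$ is the $(x,z)$-marginal of the density proportional to
\begin{equation}\label{eq:rgo}
\Nor(x;x_0,\tfrac{h_x}\kappa\id)\,\Nor(z;z_0,h\id)\,\Nor(u;X(z),\kappa'\id)\,e^{-\max\{S(x),\Psi(u)\}},
\end{equation}
where $h_x=\frac{\kappa\lambda}{1+\kappa\lambda}$, $h=\frac\lambda{1+\lambda}$, and $x_0,z_0$ are known. Let $k$ be the largest index in $\{1,\dots,K\}$ with $ba_k^2\le h_x$, or $0$ if there is none. All queries for this call use floor $k$.

\emph{Step 1: replacing $\Psi$ by $\Psi_k$.} There is nothing to do if $k=0$. Otherwise, condition \eqref{eq:rgo} on everything except the $k$th row of $x$. That row has a Gaussian law reweighted by $e^{-\max\{S_k,t\}}$, for some number $t$. Under the Gaussian, each cosine has mean at most $e^{-b/2}$ in absolute value. So $S_k$ has mean $2\theta_k+o(1)$ and variance proxy $\theta_k/16$.

Normalize the weight to equal $1$ at $S_k=3\theta_k$. Its expectation is then at least $\frac12$, and on $\{S_k\le\theta_k\}$ it is at most $e^{3\theta_k-S_k}\le e^{6\theta_k-4S_k}$. Thus under \eqref{eq:rgo},
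\[
\Pr[S\le\theta_k]\le2\exp(6\theta_k-8\theta_k+\theta_k/2+o(1))\le e^{-\theta_k}.
\]
Replacing $\Psi$ by $\Psi_k$ lowers the unnormalized density, and only on this event. So it changes the law negligibly.

If $k=K$, then \eqref{eq:regular} gives $\Psi_K(u)=\theta_K$ whenever $\norm{u-X(z)}\le b\kappa$. By Lemma~\ref{lem:tilt}, the answer is negligibly far from a known law, and no queries are needed. So assume $k<K$. Then $h_x<ba_{k+1}^2\le\frac12$, and therefore
\begin{equation}\label{eq:step}
h\le\lambda\le2h_x/\kappa\le Cb^{3/2}\eta\sqrt{\theta_k/\kappa}.
\end{equation}

\emph{Step 2: reducing the variance to $\eta$.} Let $\Phi(t)=-\log\E e^{-\max\{S(x),t\}}$, with $x$ drawn from its Gaussian factor in \eqref{eq:rgo}. This known function is nondecreasing and $1$-Lipschitz. It is convex by Fact~\ref{fact:prekopa}, because $S+\frac\kappa{2h_x}\norm{x-x_0}^2$ is convex. Put $U=\Phi\circ\Psi_k$. The law of $(z,u)$ is proportional to
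\begin{equation}\label{eq:zu}
\Nor(z;z_0,h\id)\,\Nor(u;X(z),\kappa'\id)\,e^{-U(u)},
\end{equation}
and the law of $x$ given $(z,u)$ is a known function of $\Psi_k(u)$.

As in the proof of Proposition~\ref{prop:instance}, the $z$-marginal of \eqref{eq:zu} is $\frac1{2h}$-strongly logconcave. By \eqref{eq:regular}, the KL divergence of $\Nor(z_0,h\id)$ from this marginal is at most $d$. From this start, run the chain of Fact~\ref{fact:prox} with step $\eta$ for $\lceil b(1+2h/\eta)\rceil$ iterations. The error is negligible. Each iteration samples from a law of the form \eqref{eq:zu}, with a new center $z_0$ and a new variance $h\le\eta$. The value $\Psi_k(u)$ from the last iteration is used to draw $x$.

\emph{Step 3: rejection sampling.} Let $h\le\eta$. Draw a reference point $z\sim\Nor(z_0,h\id)$, and make up to $b$ trials. In each trial, draw independently $z'\sim\Nor(z_0,h\id)$, $\xi\sim\Nor(0,b^{-2}\id)$, and $u$ with density proportional to $e^{-U(u)}\Nor(u;X(z),\kappa\id)$. Let $w=X(z')-X(z)+\xi$. Accept $(z',u+w)$ with probability
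\[
\min\{1,\exp(U(u)-U(u+w)-1)\}.
\]
Without the minimum, this weighting gives $(z',u+w)$ exactly the law \eqref{eq:zu}, for every $z$. By \eqref{eq:regular} and Gaussian concentration, the entries of $w$ are centered and sub-Gaussian with parameter $C/b$. Also, $|U(u)-U(u+w)|\le C\norm w$. So outside a negligible set of reference points, the minimum removes negligible mass and each trial accepts with probability at least $\frac18$. The bounds $\norm w\le1$ and $r(z,z')\le b\sqrt\eta$ fail with negligible probability.

\emph{Step 4: one query per trial.} Query $(k,z,z')$, and put $\tilde U=\Phi\circ\tilde\Psi$. If the query is accurate, Lemma~\ref{lem:flag} gives $\tilde\Psi=\Psi_k$ within distance $b\kappa+1$ of $X(z)$. By Lemma~\ref{lem:tilt}, we may then run the trial with $\tilde U$ and $\tilde\Psi$ in place of $U$ and $\Psi_k$, at negligible cost. Only $\mP w$ and $\mP u$ are needed, and $\mP w$ is the second part of the answer.

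It remains to draw $\mP u$. On the range of $\mP$, its density is proportional to $e^{-\tilde U}\Nor(\cdot\,;\mP X(z),\kappa\id)$. Take $b$ independent draws from $\Nor(0,\kappa\id)$ on this range, subtract their average, and add the first part of the answer to each. This yields independent $y_1,\dots,y_b\sim\Nor(\mP X(z),\kappa\id)$. Set $u_1=y_1$, and draw $u_l$ with density proportional to
\[
e^{-\tilde U(u_l)}\,\Nor\big(u_l;\tfrac12(u_{l-1}+y_l),\tfrac\kappa2\id\big).
\]
This is the chain of Fact~\ref{fact:prox} with step $\kappa$ and $\mu=1/\kappa$. The initial KL divergence is at most $C\kappa$, so $u_b$ has negligible error.

\emph{Step 5: conclusion.} By \eqref{eq:step}, a call uses at most $b^4\sqrt{\theta_k/\kappa}$ queries. When the algorithm outputs $(x,z)$, the strategy makes the last query $(0,z,z)$. It therefore has budget $N$.

Suppose that this query is accurate and that $(x,z)\in\Omega$. Lemma~\ref{lem:psi} gives
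\[
\hX_\alpha+\tau_\alpha/2\le2\theta_0B^{-|\alpha|}+\theta_{-2}+b\sigma_\alpha+1-\tau_\alpha/2 .
\]
The right side is at most $\theta_0$ for masks, since $B\ge4$. It is negative for gates, since $\tau_\alpha\ge b\theta_0$. So the query has level $0$.
\end{proof}

\subsection{Deferred proofs from Section~\ref{ssec:hard}}

By conditioning on its randomness, we may assume that the strategy is deterministic. It makes at most $T=d^2$ queries, and we treat times after it stops as empty. The query at time $t$ has two \emph{sites}, $z_t$ and $z_t'$. The distance between times $s$ and $t$ is $r(z_s,z_t)$. For a set of times, $\cov(\cdot,\ell)$ is the least number of balls of radius $b^3\ell$, centered at times, that cover it.

For $0\le j\le K$, a node $\alpha$ and $\theta>0$, define the following sets.
\begin{itemize}
\item $\cL_j$ is the set of times of level at most $j$. The budget gives $|\cL_j|\le b^5N\sqrt{\theta_j/\kappa}$.
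\item $\cD_\alpha^j$ is the set of times of level above $j$ at which $\alpha$ or an ancestor of $\alpha$ is flagged.
\item $\cJ_\alpha^j(\theta)$ is built greedily. A time joins if $|\hX_\alpha|\ge\theta$ there, and its distance from every earlier time in $\cD_\alpha^j\cup\cJ_\alpha^j(\theta)$ exceeds $b^2\ell_\alpha$.
\item $\cU_\alpha^j(\theta)$ is the set of times with $|\hX_\alpha|\ge\theta$ whose distance from every earlier time in $\cD^j_{\text{parent}(\alpha)}$ exceeds $b^3\ell_\alpha$. For a gate there is no distance condition.
\end{itemize}
Membership of $t$ in each set is determined before the answer at time $t$.

Let $W_j=N\eta(\theta_j/\kappa)^2$. We prove two families of bounds together:
\begin{align}
\E\cov(\cL_j,\ell_i)&\le W_j/\ell_i^2&&\text{for }1\le i\le I_j,\tag{A$_j$}\\
\E|\cJ_\alpha^j(\theta)|&\le\frac{\sigma_\alpha^4W_j}{\theta^2\Delta\ell_\alpha^2}&&\text{for }\theta>0.\tag{B$_{j,\alpha}$}
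\end{align}

\begin{lemma}[Covering large values]\label{lem:cover}
Suppose that $\tau_\alpha\le\theta_{j-2}$, that $0<\theta\le\theta_{j-3}$, and that $(\mathrm B_{j',\alpha})$ holds for $j\le j'\le K$. Then
\[
\E\cov(\cU_\alpha^j(\theta),\ell_\alpha)\le\frac{C\sigma_\alpha^4W_j}{\theta^2\Delta\ell_\alpha^2}.
\]
\end{lemma}
\begin{proof}
Use as centers the set $\cJ_\alpha^j(\theta)$ and the sets $\cJ_\alpha^{j'}(\theta_{j'-3})$ for $j<j'\le K$. Since $W_{j'}/\theta_{j'-3}^2$ does not depend on $j'$, their expected number obeys the stated bound.

Let $t\in\cU_\alpha^j(\theta)$. By the greedy rule, $t$ is within $b^2\ell_\alpha$ of a center or of an earlier time $t_1\in\cD_\alpha^j$. In the second case, let $j_1>j$ be the level of $t_1$. No proper ancestor of $\alpha$ is flagged at $t_1$, by the definition of $\cU_\alpha^j(\theta)$. So $\alpha$ is flagged by rule (i), and at $t_1$ we have
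\[
\hX_\alpha\ge\theta_{j_1-2}-2\tau_\alpha\ge\theta_{j_1-3}.
\]
Repeat the argument from $t_1$, using $\cJ_\alpha^{j_1}(\theta_{j_1-3})$ and $\cD_\alpha^{j_1}$. Levels increase at every repetition, so the total distance from $t$ stays below $(K+1)b^2\ell_\alpha\le b^3\ell_\alpha$. The same reasoning therefore applies each time, and the process ends at a center.
\end{proof}

The next lemma is proved in Appendix~\ref{app:info}.

\begin{lemma}[Information bound]\label{lem:info}
Suppose that $(\mathrm A_j)$ holds, and that $(\mathrm B_{j',\beta})$ holds for $j\le j'\le K$ and every child $\beta$ of $\alpha$. Then $(\mathrm B_{j,\alpha})$ holds.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
We use downward induction on $j$. The statement $(\mathrm A_j)$ is empty if $I_j<1$. Otherwise, let $\alpha$ be the gate $(j,i)$. By \eqref{eq:params}, $j+3\le K$. At every time in $\cL_j$,
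\[
\hX_\alpha\le\theta_j-\theta_{j+1}/2\le-\theta_j .
\]
Hence $\cL_j\subseteq\cU_\alpha^{j+3}(\theta_j)$, and Lemma~\ref{lem:cover} gives
\[
\E\cov(\cL_j,\ell_i)\le\frac{C(b\theta_{j+1})^2W_{j+3}}{\theta_j^2\Delta\ell_i^2}=\frac{Cb^{10}}\Delta\cdot\frac{W_j}{\ell_i^2}\le\frac{W_j}{\ell_i^2}.
\]
This is $(\mathrm A_j)$. Applying Lemma~\ref{lem:info} from the leaves upward gives $(\mathrm B_{j,\alpha})$ for every node, which completes the induction. Finally, $\Pr[\cL_0\ne\emptyset]\le\E\cov(\cL_0,\ell_1)\le b^8\Delta^{48}N\eta$.
\end{proof}

\section{Information bound ingredients}\label{app:info}

Fix $j$, $\theta$ and $\alpha$. We may assume that $\alpha$ is not faint, since otherwise $\cJ_\alpha^j(\theta)$ is empty. Abbreviate $\sigma=\sigma_\alpha$, $\ell=\ell_\alpha$, $\cD=\cD_\alpha^j$ and $\cJ=\cJ_\alpha^j(\theta)$. Let $\mathcal H$ be the Hilbert space of Lemma~\ref{lem:fields}.

Write the answers up to time $t$ in orthonormal coordinates as $Y_t=\mA_t(G_\alpha\circ\rho)+(\text{remainder})$. The remainder collects the other fields and the noise. Let $\mS_t$ be its covariance, computed as if the realized measurements had been fixed in advance. The \emph{Fisher information} is the operator $\mF_t=\mA_t^*\mS_t^{-1}\mA_t$ on $\mathcal H$. The noise alone ensures that $\tr\mF_t\le Cb^2T\sigma^2$.

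We discard information at the following times. Let $\cE_t$ consist of the times $s\le t$ that belong to $\cJ$, or are within $2\ell$ of a time $s'\le t$ in $\cD$. Put
\[
\mR_t=\sum_{s\in\cE_t}\big(k_{z_s}k_{z_s}^*+k_{z_s'}k_{z_s'}^*\big).
\]
These operators increase with $t$, and $\mR_t$ is determined before the answer at time $t$.

\subsection{From Fisher information to large values}

\begin{lemma}\label{lem:select}
Let $\mG\succeq0$ be an operator, which may depend on the whole transcript, such that $\mF_t\preceq\sigma^2(\mG+d^6\mR_t)$ for all $t$. Then $\E|\cJ|\le4\sigma^4\theta^{-2}(\E\tr\mG+d^{-5})$.
\end{lemma}
\begin{proof}
Consider the score $V_t=\mA_t^*\mS_t^{-1}(Y_t-\mA_t(G_\alpha\circ\rho))\in\mathcal H$. Whiten the remainder using the nested Cholesky factors of $\mS_t$. This shows that, given $G_\alpha$ and the earlier answers, $V_t-V_{t-1}$ is a centered Gaussian with covariance $\mF_t-\mF_{t-1}$. The posterior mean $\hat G_t$ of $G_\alpha\circ\rho$ solves the normal equation $\hat G_t=\mA_t^*\mS_t^{-1}(Y_t-\mA_t\hat G_t)$. Hence $\hat G_t$ is the conditional expectation of $V_t$ given the first $t$ answers.

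Let $\mQ_t=(\id+d^{20}\mR_t)^{-1}$ for $t\le T$, and let $\mQ_{T+1}=0$. These operators are predictable and decreasing. Apply Jensen's inequality, the martingale property, and summation by parts, in that order:
\begin{align*}
\E\sum_{t=1}^T\ip{\hat G_t}{(\mQ_t-\mQ_{t+1})\hat G_t}&\le\E\sum_{t=1}^T\ip{V_t}{(\mQ_t-\mQ_{t+1})V_t}\\
&=\E\sum_{t=1}^T\tr\mQ_t(\mF_t-\mF_{t-1})=\E\sum_{t=1}^T\tr(\mQ_t-\mQ_{t+1})\mF_t .
\end{align*}
Now insert the bound on $\mF_t$. The terms with $\mG$ telescope to at most $\tr\mG$. Every summand $kk^*$ of $\mR_t$ satisfies $\ip k{\mQ_tk}\le d^{-20}$, so
\[
\sum_t\tr(\mQ_t-\mQ_{t+1})\mR_t=\sum_t\tr\mQ_t(\mR_t-\mR_{t-1})\le2Td^{-20}.
\]
Therefore
\begin{equation}\label{eq:drop}
\E\sum_{t=1}^T\ip{\hat G_t}{(\mQ_t-\mQ_{t+1})\hat G_t}\le\sigma^2(\E\tr\mG+2d^{-12}).
\end{equation}

Suppose that $t+1\in\cJ$, and let $k=k_{z_{t+1}}$. Then $|\ip{\hat G_t}k|\ge\theta/\sigma$, and in particular $t\ge1$. Every site of $\cE_t$ is at distance at least $b\ell$ from $z_{t+1}$. So \eqref{eq:features} gives
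\[
\norm{k-\mQ_tk}\le d^{20}\norm{\mR_tk}\le2d^{20}Tb^{-n}\le2d^{-28}.
\]
Since $\mR_{t+1}\succeq\mR_t+kk^*$, the Sherman--Morrison formula gives $\mQ_t-\mQ_{t+1}\succeq\frac12\mQ_tkk^*\mQ_t$. The $t$th term in \eqref{eq:drop} is thus at least $\theta^2/(4\sigma^2)-2d^{-56}\norm{\hat G_t}^2$. Summing, and using $\E\norm{\hat G_t}^2\le\E\tr\mF_t\le Cb^2T\sigma^2$, proves the lemma.
\end{proof}

\subsection{Imitating a field by its masks}

For a child $\beta$ of $\alpha$, write $\cU_\beta=\cU_\beta^j(\theta_{-3})$. A flagged mask has $|\hX_\beta|\ge\theta_{-3}$. So every time at which $\beta$ is flagged lies in $\cU_\beta$, or is within $b^3\ell_\beta\le\ell$ of an earlier time in $\cD$.

\begin{lemma}\label{lem:imitate}
For every transcript there is $\mG\succeq0$ such that $\mF_t\preceq\sigma^2(\mG+d^6\mR_t)$ for all $t$, and
\[
\tr\mG\le d^{-5}+\frac{Cb^{18}\Delta^8}{\ell^2}\Bigg(\sum_{i=1}^{I_j}\frac{\ell_i^2\cov(\cL_j,\ell_i)}{\Delta^{10}}+\sum_\beta\frac{\Delta^2\ell_\beta^2\cov(\cU_\beta,\ell_\beta)}{\sigma_\beta^2}\Bigg)+\frac{C\Delta^{10}\eta\theta_j|\cL_j|}{\kappa\ell^2},
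\]
where $\beta$ ranges over the children of $\alpha$.
\end{lemma}
\begin{proof}
\emph{Step 1: a variational formula.} If $\mS=\mathbf B\mathbf B^*$ is invertible, then $y^\top\mS^{-1}y=\min\{\norm w^2:\mathbf Bw=y\}$. So for $\phi\in\mathcal H$, the quantity $\sigma^{-2}\ip\phi{\mF_t\phi}$ is the least cost of a shift of the other fields and the noise that changes the first $t$ answers exactly as adding $\phi$ to $X_\alpha$ does. The costs add, and are as follows.
\begin{itemize}
\item Adding $e$ to an entry of $\zeta$ costs $be^2/\kappa$. Adding $e$ to an entry of $\xi$ costs $b^2e^2$.
\item By \eqref{eq:kernel}, adding $\E_\omega\sum_\chi c_\chi(\omega)\,\chi\circ\omega\circ\rho$ to $X_\beta$, with splines of scale $\ell_\beta$, costs at most $\sigma_\beta^{-2}\E_\omega\sum_\chi c_\chi(\omega)^2$.
\end{itemize}
The constraints are linear and the cost is convex. It therefore suffices to construct a shift for each $\omega$, pay $c_\chi^2/\sigma_\beta^2$ for each spline used, and average over $\omega$. Here $\omega$ is independent of the transcript.

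We shift only the children of $\alpha$ and the $\alpha$-entries of the noise. Two conditions are then sufficient, for times up to $t$.
\begin{enumerate}
\item[(a)] If $\alpha$ or an ancestor is flagged at time $s$, the shifts reproduce $\phi(z_s)$ and $\phi(z_s')-\phi(z_s)$.
\item[(b)] If a child $\beta$ is flagged at time $s$, its shift vanishes at both sites of $s$.
\end{enumerate}

Call $\omega$ \emph{good} if all pairs of sites $z,z'$ satisfy
\[
r(z,z')/b\le\norm{\omega(\rho(z))-\omega(\rho(z'))}_\infty\le b\,r(z,z').
\]
This fails with probability at most $4T^2(b^{-n}+2ne^{-b^2/2})\le d^{-40}$. For bad $\omega$ we shift only the noise, at all times. The cost is a quadratic form of trace at most $Cb^2T$, so these $\omega$ contribute at most $d^{-5}$ to $\tr\mG$. From now on $\omega$ is good, and we regard splines as functions of $z$ through $\omega\circ\rho$.

\emph{Step 2: multiscale interpolation.} A spline \emph{meets} a time if it is positive at one of its sites. For $i\le I_0$, two times met by one spline of scale $\ell_i$ are within $6b\ell_i+2b\sqrt\eta\le7b\ell_i$ of each other. Also, for $i<I_0$ and any set of times $\mathcal S$,
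\begin{equation}\label{eq:count}
\#\{\text{splines of scale }\ell_i\text{ that meet }\mathcal S\}\le C\cov(\mathcal S,\ell_{i+1}).
\end{equation}
This is because the sites of one ball are mapped into a cube of side $4\ell_i$.

If $\chi$ meets $\cL_j$, let its \emph{representative} $s(\chi)$ be the earliest time in $\cL_j$ that it meets. Write $\ell=\ell_{i_0}$, and put $i_1=\max\{i_0,I_j-m-1\}$. Set $\phi_{i_0}=0$. For $i_0<i\le i_1$, set
\[
\phi_i=\sum_\chi\phi(z_{s(\chi)})\,\chi,
\]
with the sum over the splines of scale $\ell_i$ that meet $\cL_j$.

On the sites of $\cL_j$ we have $\phi_i-\phi_{i-1}=\sum_\chi c_\chi\chi$, over the same splines. For $i=i_0+1$, the coefficient is $c_\chi=\phi(z_{s(\chi)})$. For larger $i$, it is $\phi(z_{s(\chi)})$ minus a convex combination of the values $\phi(z_{s(\chi')})$, over the splines $\chi'$ of scale $\ell_{i-1}$ that contain $\chi$. By \eqref{eq:features}, in both cases $c_\chi$ is a linear functional of $\phi$ with
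\begin{equation}\label{eq:coef}
\norm{c_\chi}\le Cb\,\ell_{i-1}/\ell .
\end{equation}

At times $s\in\cL_j$, we assign the residual $\phi-\phi_{i_1}$ to the noise. As a functional of $\phi$, its value at $z_s$ has norm at most $Cb\,\ell_{I_j-m-1}/\ell$. This also holds when $i_1=i_0$, since then $\ell_{I_j-m-1}\ge\ell$. Its increment from $z_s$ to $z_s'$ has norm at most $Cb^3\sqrt\eta/\ell$. For $\phi$ this follows from \eqref{eq:features}. For $\phi_{i_1}$ with $i_1>i_0$, it follows from
\[
\phi_{i_1}(z_s')-\phi_{i_1}(z_s)=\sum_\chi\big(\chi(z_s')-\chi(z_s)\big)\big(\phi(z_{s(\chi)})-\phi(z_s)\big),
\]
which has at most $C$ nonzero terms, each with first factor at most $Cb^2\sqrt\eta/\ell_{i_1}$ in absolute value.

By the definition of $I_j$, we have $\ell_{I_j-m-1}^2\le b^{17}\Delta^9\eta\theta_j$. So the cost of the noise shifts is a quadratic form with trace at most
\begin{equation}\label{eq:noise}
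\frac{C|\cL_j|}{\ell^2}\Big(\frac{b^{20}\Delta^9\eta\theta_j}\kappa+b^8\eta\Big)\le\frac{\Delta^{10}\eta\theta_j|\cL_j|}{\kappa\ell^2}.
\end{equation}

\emph{Step 3: avoiding flagged masks.} Fix $i_0<i\le i_1$. For $0\le q\le m$, let $\beta_q$ be the child $(i+m-q,q)$ of $\alpha$. Different values of $i$ use different children. Define families $\cB_q$ of splines of scale $\ell_{i+m-q}$ as follows.
\begin{itemize}
\item $\cB_0$ consists of the splines of its scale that meet $\cL_j$.
\item A spline in $\cB_q$ is \emph{blocked} if it meets $\cU_{\beta_q}$.
\item $\cB_{q+1}$ consists of the splines of its scale that contain a blocked spline of $\cB_q$.
\end{itemize}
Nothing in $\cB_m$ is blocked, because $\beta_m$ is faint.

Start from $\sum_\chi c_\chi\chi$ at scale $\ell_i$. For $q=m,m-1,\dots,0$, expand what is left in splines of scale $\ell_{i+m-q}$, and move the terms in $\cB_q$ to the shift of $X_{\beta_q}$. What is left at the end vanishes on the sites of $\cL_j$. A blocked spline receives coefficient zero, because all splines containing it were removed in the previous round.

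Every coefficient is a combination, with nonnegative weights of sum at most one, of the $c_\chi$ for the splines $\chi$ of scale $\ell_i$ that contain the spline in question. So it obeys \eqref{eq:coef}. The cost of these shifts therefore has trace at most $Cb^2\ell_{i-1}^2\ell^{-2}\sum_q|\cB_q|/\sigma_{\beta_q}^2$. By \eqref{eq:count},
\[
\frac{|\cB_0|}{\sigma_{\beta_0}^2}\le\frac{C\cov(\cL_j,\ell_{i+m+1})}{\Delta^{10}},\qquad\frac{|\cB_{q+1}|}{\sigma_{\beta_{q+1}}^2}\le\frac{C\Delta^2\cov(\cU_{\beta_q},\ell_{\beta_q})}{\sigma_{\beta_q}^2}.
\]
Moreover, $\ell_{i-1}^2\le b^{16}\Delta^8\ell_{i'}^2$ for all $i'\le i+m+1$. Let $\Gamma_\omega[\phi]$ be the total cost from Steps 2 and 3. Summing over $i$ and adding \eqref{eq:noise} shows that its trace obeys the bound in the lemma.

\emph{Step 4: checking the conditions.} Fix $t$. The construction is linear in the list of values of $\phi$ at the sites, and it applies to any such list. Suppose first that the list vanishes at the sites of $\cE_t$. Keep only the splines that meet a time $s\le t$ in $\cL_j$. This does not increase the cost, and (a) holds at those times.

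Suppose that a kept spline meets a time $s\le t$ within $\ell$ of a time $s'\le t$ in $\cD$. Its coefficient depends only on the values at representatives of splines that contain it and have scale at most $\ell_{i_0+1}$. These representatives are at most $t$, since they were chosen earliest. They are within $7b\ell_{i_0+1}\le\ell$ of $s$. So they lie in $\cE_t$, and the coefficient is zero.

This proves (a) at times in $\cD$, where both sides vanish. It also proves (b) at times outside $\cU_\beta$. At times in $\cU_\beta$, condition (b) holds because blocked splines have coefficient zero.

For general $\phi$, split its list of values as $\phi'+\phi''$, where $\phi''$ is the part on the sites of $\cE_t$. Treat $\phi'$ as above, and assign $\phi''$ to the noise. The cost is at most
\[
2\Gamma_\omega[\phi']+Cb^2\ip\phi{\mR_t\phi}\le4\Gamma_\omega[\phi]+4\Gamma_\omega[\phi'']+Cb^2\ip\phi{\mR_t\phi}.
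\]
The form $\Gamma_\omega[\phi'']$ is a weighted sum of at most $CT$ squares. Each square is at most $C\ip\phi{\mR_t\phi}$, and each weight is at most $\Delta^{2m}\le2d^2$. So the cost is at most $4\Gamma_\omega[\phi]+d^6\ip\phi{\mR_t\phi}$. Since $\Gamma_\omega$ does not depend on $t$, averaging over $\omega$ gives the required $\mG$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

We take expectations in Lemma~\ref{lem:imitate}. By $(\mathrm A_j)$, the first sum has mean at most $CW_j/\Delta^{10}$. By Lemma~\ref{lem:cover}, each term of the second sum has mean at most
\[
C\Delta\sigma_\beta^2W_j/\theta_{-3}^2\le W_j/\Delta^{10}.
\]
The budget and the inequality $\sqrt{\theta_j/\kappa}\ge\Delta^{12}$ bound the last term by $Cb^5W_j/(\Delta^2\ell^2)$. Lemma~\ref{lem:select} now gives
\[
\E|\cJ|\le\frac{4\sigma^4}{\theta^2}\Big(\frac{Cb^{18}W_j}{\Delta^2\ell^2}+2d^{-5}\Big)\le\frac{\sigma^4W_j}{\theta^2\Delta\ell^2},
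\]
where we used $\Delta\ge b^{100}$ and $W_j/\Delta\ge\eta\ge1/d$. This is $(\mathrm B_{j,\alpha})$. \qed

\end{document}
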